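# The Value of Misleading Offsets in Cell Association

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the WiFi/3G association game of Haddad, Sidi, Wiecek and Altman, a base station chooses the thresholds (offsets) through which users learn their channels, so as to attract as many users as possible. We determine how much this can gain over honest reporting. There are $n$ users, with independent Rayleigh channels of arbitrary means and with arbitrary demand probabilities. Equilibria are pure, and the base station selects one offset per user together with its preferred equilibrium. Let $S\ge16$ bound $1+\log n$ times the largest mean SNR. We prove that the optimal load is at most $e$ times the load of any honest equilibrium, plus $O(\log\log S)$. Neither the factor $e$ nor the order of the additive term can be lowered. Over all games and honest equilibria, the largest ratio of the two loads is $(1+o(1))\log S/\log\log\log S$, and two users suffice to approach it. Finally, when the SNRs and the WiFi rate are part of the input, the optimal load is NP-hard to approximate within $(\log S)^{1-\varepsilon}$.

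*Index Terms*—Association problem, misleading information, Bayes-Stackelberg equilibrium, Price of Anarchy, Bayesian persuasion, hardness of approximation.

## I. INTRODUCTION

A terminal that chooses between a cellular network and WiFi acts on a coarse report of its channel. Whoever sets the boundary between "good" and "bad" reports can therefore move traffic without improving any link. Haddad, Sidi, Wiecek and Altman [1] model this as a Stackelberg game, in which the base station (BS) sets the offsets to maximize its expected number of users, or *load*. Related models appear in [2], [3]. For two users, Corollary 1 of [1] states that the BS does better than in the fully non-cooperative scenario, where users set their own offsets. For $n$ identical users, Proposition 5 of [1] proposes a procedure based on $O(n^2)$ scalar equations, and the authors expect their results to have counterparts for asymmetric users. To our knowledge, neither the size of the gain nor the complexity of the asymmetric problem has been determined.

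The model is an instance of Bayesian persuasion [4] with negative externalities among the receivers. The closest result in spirit is due to Bhaskar, Cheng, Ko and Swamy [5]. For public signals in nonatomic routing with linear latencies, they show that full revelation is a $4/3$-approximation and that any better factor is NP-hard. Their guarantee comes from a bounded Price of Anarchy (PoA), which the association game does not have. Yang, Iyer and Frazier [6] compute welfare-optimal signals in polynomial time for an entry game with one common binary state. Here each user has a state of his own, which determines both his rate and the harm he does to others.

In this paper we answer both questions. For an isolated user, offsets gain at most a factor $e$. This follows from the familiar fact that an exponential variable exceeds its mean with probability $1/e$. With interference the BS has a second lever, since it can keep a harmful user away and fill the room he leaves. We show that (i) beyond the factor $e$, this is worth $\Theta(\log\log S)$ users in the worst case, (ii) the worst-case ratio is asymptotically $\log S/\log\log\log S$, and (iii) unless P = NP, no polynomial-time algorithm guarantees a ratio $(\log S)^{1-\varepsilon}$. In particular, the procedure of [1] has no efficient counterpart for general asymmetric users, unless P = NP. The examples with unbounded gain and the hardness proof use large SNRs and large WiFi rates.

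## II. SYSTEM MODEL

We use the model of [1], with all powers divided by the noise power and with natural logarithms. User $i$ has an exponential SNR $h_i$ of mean $m_i>0$ and is active with probability $\beta_i\in(0,1]$. All channels and demands are independent. The *peak SNR* of the game is
$$S=\max\{16,\ (1+\log n)\max_i m_i\}.$$
It is an upper bound on $\mathbb E\max_i h_i$.

### A. Throughputs

WiFi gives a constant throughput $v>0$, and we put $\theta=e^v-1$. Let $X_i=h_i$ if user $i$ is active and chooses 3G, and $X_i=0$ otherwise. At SNR $h$, his expected 3G throughput is
$$c_i(h)=\mathbb E\log\Big(1+\frac h{1+I_i}\Big),\qquad I_i=\sum_{j\ne i}X_j .\tag{1}$$
This function is concave and strictly increasing.

Under a *cutoff vector* $\Psi\in[0,\infty]^n$, an active user $i$ chooses 3G exactly when $h_i>\Psi_i$. His load and the total load are
$$q_i=\beta_ie^{-\Psi_i/m_i},\qquad U(\Psi)=\sum_iq_i .$$

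We will use $\log(1+y)\le\sqrt y$ and two standard identities for independent unit exponentials, where $\gamma$ is Euler's constant:
$$\mathbb E\log x=-\gamma,\qquad \mathbb E\log\Big(1+\frac{x}{x_1+\dots+x_j}\Big)=\frac1j .\tag{2}$$

### B. Equilibria

The BS announces an offset for each user. The user then learns only on which side of it his channel lies.

**Definition 1** (Bayes-Stackelberg load). *A cutoff vector is sustainable if, for every $i$,*
$$\mathbb E[c_i(h_i)\mid h_i>\Psi_i]\ge v\quad\text{when }\Psi_i<\infty,\tag{C}$$
$$\mathbb E[c_i(h_i)\mid h_i<\Psi_i]\le v\quad\text{when }\Psi_i>0.\tag{W}$$
*We denote by $U^{BSE}$ the supremum of $U$ over sustainable vectors.*

Sustainable vectors are exactly the outcomes of pure Bayes-Nash equilibria, taken over all choices of offsets. Indeed, pure best responses are cutoff rules because $c_i$ is strictly increasing, and averaging their optimality conditions gives (C) and (W). Conversely, a sustainable vector is an equilibrium when it is announced as the vector of offsets. The policies $CC$ and $WW$ of [1] are the cutoffs $0$ and $\infty$. The same argument shows that reporting through several thresholds per user does not increase $U^{BSE}$.

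**Definition 2** (Honest equilibrium). *Let $BR_i(\Psi)$ be the solution $h$ of $c_i(h)=v$. An honest equilibrium is a fixed point $\Psi^*$ of $BR$. We denote its load by $U^{NC}$.*

Each user then acts as he would if he knew his channel exactly. For $n=2$ this is equation (11) of [1], which describes the fully non-cooperative scenario. By Jensen's inequality and (1),
$$\theta\le BR_i\le\theta\Big(1+\sum_jm_j\Big),\qquad \log BR_i\le v+\mathbb E\log(1+I_i).\tag{3}$$
Since $BR$ is continuous, Brouwer's theorem gives an honest equilibrium. Every honest equilibrium is sustainable, so $0<U^{NC}\le U^{BSE}$.

## III. THE TWO-USER CASE

The gain is already unbounded for two users.

**Proposition 1.** *Fix $a\in(1,2]$ and let*
$$\beta_1=1,\quad m_1=e^{v+1},\qquad \beta_2=\frac{\log\log v+2}{v},\quad m_2=e^{av-1}.$$
*For all sufficiently large $v$:*

(a) $U^{BSE}\ge1$.

(b) *Some honest equilibrium has $U^{NC}\le(\log\log v+3)/v$.*

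(c) *If $a=2$, every honest equilibrium satisfies this bound.*

*Proof:* Under $\Psi=(0,\infty)$, identity (2) shows that user 1 expects at least $v+1-\gamma>v$ on 3G. User 2 expects at most $\log(m_2/m_1)+1<v$. This proves (a).

Suppose that $\Psi_2\le m_2/v$, so that $q_2\ge\beta_2(1-1/v)$. At $h=m_1\log v$,
$$c_1(h)\le(1-q_2)\log(1+h)+\mathbb E\sqrt{h/h_2}\le v-1+o(1).$$
Hence $BR_1\ge m_1\log v$, and such a cutoff gives $q_1\le1/v$.

In the other direction, (3) gives $\log BR_2\le v+q_1(v+1)+1$. Thus $BR_2\le m_2/v$ if $q_1\le1/v$, and also if $a=2$ and $q_1\le3/4$.

It follows that $BR$ preserves the part of the box in (3) where $\Psi_1\ge m_1\log v$ and $\Psi_2\le m_2/v$. It has a fixed point there, of load at most $1/v+\beta_2$, which proves (b).

Every honest equilibrium has $\Psi_1^*\ge\theta\ge m_1/3$, so user 1 has load at most $e^{-1/3}<3/4$. For $a=2$, the two implications above place the equilibrium in the same region. This proves (c). ∎

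User 2 is rarely active, but he drowns user 1 whenever he joins. If he is told nothing, he stays on WiFi. If he is told the truth, he joins and user 1 leaves. Since $\log S=av+O(1)$, the ratio of the two loads is at least
$$\Big(\frac1a-o(1)\Big)\frac{\log S}{\log\log\log S}.\tag{4}$$

## IV. THE MULTI-USER CASE

We now allow arbitrary $n$, $v$, $m_i$ and $\beta_i$. The three propositions of this section are proved in the Appendix.

**Proposition 2.** *There is an absolute constant $C$ such that, in every game and for every honest equilibrium,*
$$U^{BSE}\le e\,U^{NC}+C\log\log S .$$

The proof compares the Laplace transforms of the interference at the two equilibria. A user whom the BS keeps away removes a limited amount of interference, by (W). A user whom it attracts adds a definite amount, by (C). Once the load exceeds the stated bound, the second effect dominates and the extra users cannot be retained. We have not optimized $C$, and the value given by the proof is large.

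The next result shows that no population does asymptotically better than the pair in Proposition 1.

**Proposition 3.** *Let $\Gamma(S)$ be the supremum of $U^{BSE}/U^{NC}$ over all games of peak SNR at most $S$ and all their honest equilibria. As $S\to\infty$,*
$$\Gamma(S)=(1+o(1))\frac{\log S}{\log\log\log S}.$$

By Proposition 1(c), comparing with the best honest equilibrium instead changes this by a factor of at most $2+o(1)$.

In [1], the PoA at load $U$ is $\sum_i\beta_i/U$. The two propositions therefore limit what the hierarchy can do to it.

**Corollary 1.** *In every game, $PoA^{NC}/\Gamma(S)\le PoA^{BSE}\le PoA^{NC}$. Along any sequence of games and honest equilibria with $U^{NC}/\log\log S\to\infty$, optimal offsets reduce the PoA by a factor of at most $e+o(1)$.*

We turn to computation. The input consists of the rational numbers $v,m_i,\beta_i$, written in binary.

**Proposition 4.** *For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $U^{BSE}$ within a factor $(\log S)^{1-\varepsilon}$, or to find a sustainable vector whose load is within this factor of $U^{BSE}$. This holds even when all users but one have the same mean SNR.*

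Thus, unless P = NP, no efficient algorithm has a worst-case guarantee much better than the one that every honest equilibrium already meets. In the reduction, $v$ and $\log S$ grow polynomially with the input. We make no hardness claim for fixed $v$ or $S$.

## V. ILLUSTRATIONS

Two examples show that both terms of Proposition 2 are needed.

### A. The factor $e$

Take $n\ge3$ identical users with $\beta_i=1$, $m_i=m=n^{-2}$ and $v=m(1-2/n)$. Then $S=16$. If everybody joins, Jensen's inequality in $I_i$ and the bound $\log(1+y)\ge y-y^2/2$ give
$$\mathbb Ec_i(h_i)\ge \frac m{1+1/n}-m^2\ge v .$$
So $U^{BSE}=n$. Honest cutoffs are at least $\theta\ge v$, so $U^{NC}\le ne^{-1+2/n}$. No constant below $e$ is therefore possible, whatever function of $S$ is added.

### B. The term $\log\log S$

Let $N$ be large, and put $v=N^2$ and $g=2^{N-1}(v+1)$. Users $1,\dots,N$ have demand $1/2$ and mean $m=e^g$. User 0 has demand 1. His mean $m_0$ is chosen so that $\mathbb Ec_0(h_0)=v$ when all the others use cutoff 0.

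For $m_0\ge m$, identity (2) bounds this expectation by $2^{-N}g+\log(m_0/m)+1$. Hence $m_0\ge me^{v/2-2}$. The expectation is also at least $\log m_0-\gamma-\log(1+Nm)$, so $m_0\le m^2$. Therefore $\log\log S\sim N\log2$.

The vector $(\infty,0,\dots,0)$ is sustainable, since each user $j\ge1$ expects at least $2^{1-N}(g-\gamma)\ge v$. So $U^{BSE}\ge N/2$.

Now take any honest equilibrium, with loads $q_j^*$. User 0 faces no more interference than above. By Jensen's inequality $\Psi_0^*\le m_0$, so $q_0^*\ge1/e$. Put $P=\prod_{j\ge1}(1-q_j^*)$, and suppose that $\Psi_j^*\le Nm$ for some $j\ge1$.

User $j$ meets no interference with probability at most $2P(1-q_0^*)$. Otherwise his interference is at least $\min_ih_i$, which is exponential with mean at least $m/(N+1)$. Evaluating his throughput at $Nm$ gives
$$v\le2P(1-q_0^*)g+O(\log N).\tag{5}$$
Hence $Pg\ge0.79v-O(\log N)$, and by (3),
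$$\log\Psi_0^*\le v+(1-P)g+\log(1+N)\le g+0.21v+O(\log N).$$
It follows that $1-q_0^*\le\Psi_0^*/m_0\le e^{-v/4}$. This contradicts (5), because $ge^{-v/4}\to0$.

Every honest equilibrium thus has $U^{NC}\le1+Ne^{-N}$, while $U^{BSE}\ge0.7\log\log S$. The additive term is needed even if $e$ is replaced by a larger constant.

## VI. CONCLUSION

For threshold reports, independent Rayleigh channels and pure equilibria, misleading offsets are worth at most a factor $e$ plus $O(\log\log S)$ users. Their worst-case multiplicative value is asymptotically $\log S/\log\log\log S$, and the optimum is NP-hard to approximate within nearly the same factor. The best constant in the additive term remains open, as does the complexity of the problem at bounded SNR.

## APPENDIX

### A. Proof of Proposition 2

Fix a sustainable vector $\Psi$ of load $U$ and an honest equilibrium $\Psi^*$ of load $L$. Starred quantities refer to $\Psi^*$.

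Define $c$ as in (1), but with all $n$ users interfering, and define $t$ by $c(t)=v$. Then $c\le c_i$ and $\Psi_i^*\le t^*$. Put $\mu_j=\Psi_j+m_j$, the mean SNR of user $j$ given that he joins. Condition (C) with Jensen's inequality, and the formula for $q_j$, give
$$c_j(\mu_j)\ge v\ \text{ if }\Psi_j<\infty,\qquad\quad q_j>eq_j^*\iff\mu_j<\Psi_j^*.\tag{6}$$

Let $\varphi_j(s)=\mathbb Ee^{-sX_j}=1-q_j+q_je^{-s\Psi_j}/(1+sm_j)$. Jensen's inequality and the bound $e^{-s\Psi_j}/(1+sm_j)\le1/(1+s\mu_j)$ give, for $\Psi_j<\infty$,
$$e^{-q_js\mu_j}\le\varphi_j(s)\le e^{-q_j\min(s\mu_j,1)/2}.\tag{7}$$
Put $P_i=\prod_{j\ne i}\varphi_j$ and $P=\prod_j\varphi_j$. Frullani's integral, used as in [7], gives
$$c_i(h)=\int_0^\infty P_i(s)k_h(s)\,ds,\qquad k_h(s)=\frac{e^{-s}(1-e^{-sh})}{s},\tag{8}$$
and the same formula for $c$ with $P$.

We need three lemmas. The first bounds the gains that a user can be made to forgo. For $\Psi_j>0$, let $\nu_j=\mathbb E[h_j\mid h_j<\Psi_j]$ and $w_j=m_j(1-e^{-\Psi_j/m_j})$.

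**Lemma 1.** *We have $\nu_j\le w_j\le et$. Moreover, $\mathbb E[h_j\mid\tau<h_j<\Psi_j]\le\tau+\nu_j$ for $0\le\tau<\Psi_j$.*

*Proof:* First, $w_j=\mathbb E\min(h_j,\Psi_j)\ge\nu_j$. Given $h_j<\Psi_j$, the density of $h_j$ is at most $1/w_j$. So $h_j$ dominates a uniform variable on $[0,w_j]$, and its conditional mean logarithm is at least $\log(w_j/e)$. The map $u\mapsto c(e^u)$ is increasing and convex. Hence (W) gives $c(w_j/e)\le v$, that is, $w_j\le et$. The last claim follows from memorylessness. ∎

The second lemma says that the throughput is nearly linear in the SNR over any range containing many users.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property, where $M_0=C_1\log\log S$. Suppose that $0<x\le y$, that $x\le2S$, and that $J=\{j:x\le\mu_j\le y\}$ has total load $M\ge M_0$. Then $c_i(x)\le(x/y+10^{-3})\,c(y)$ for every $i\in J$.*

*Proof:* Put $\delta=10^{-5}$ and $s_1=\delta/y$, and split the integral for $c_i(x)$ at $4s_1$.

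For $s\le4s_1$ we have $P_i(s)\le e^{4\delta}P(s)$ by (7). Also $1-e^{-sx}\le sx\le e^{4\delta}(x/y)(1-e^{-sy})$. This part is therefore at most $(x/y+10^{-4})c(y)$.

For $s>4s_1$ and $j\in J$ we have $s_1\mu_j\le\min(s\mu_j,1)/4$. Then (7) gives $\varphi_j(s)\le\varphi_j(s_1)e^{-q_j\min(sx,1)/4}$. The other factors are nonincreasing, so
$$e^{-s}P_i(s)\le e^{\delta}e^{-s_1}P(s_1)\,e^{-s/2}e^{-(M-1)\min(sx,1)/4}.$$
Integrating separately over $s\le1/x$ and $s>1/x$ bounds this part by
$$e^\delta e^{-s_1}P(s_1)\Big[\frac4{M-1}+e^{-(M-1)/4}\log(1+2x)\Big].$$
The range $s\le s_1$ alone gives $c(y)\ge\delta e^{-\delta}e^{-s_1}P(s_1)$. The bracket is below $10^{-4}\delta$ when $C_1$ is large, which completes the proof. ∎

The third lemma compares the interference caused by one user at the two equilibria.

**Lemma 3.** *Let $r\ge1$ and $s>0$.*

(a) *If $\Psi_j<\Psi_j^*$ and $0<a\le\mu_j$, then*
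$$\varphi_j^*(s/r)-\varphi_j(s)\ge0.89\min(sa,0.01)\,(q_j-eq_j^*)^+.$$

(b) *If $\Psi_j\ge\Psi_j^*$, then*
$$\varphi_j(s)-\varphi_j^*(s/r)\le(q_j^*-q_j)\min\{1,\ s(\Psi_j^*+\nu_j)/r\}.$$

*Proof:* We drop the index $j$.

(a) The difference is at least $\beta\,\mathbb E[1-e^{-sh};\Psi<h<\Psi^*]$, which is nonnegative. Put $\sigma=\min(sa,0.01)$ and $Y=\sigma h/\mu\le sh$. Conditionally on $h>\Psi$,
$$\mathbb EY=\sigma,\qquad\mathbb EY^2\le2\sigma^2,\qquad\mathbb E[Y;h>\Psi^*]\le\sigma\frac{q^*}q\Big(1+\log\frac q{q^*}\Big).$$
Since $1-e^{-Y}\ge Y-Y^2/2$, the difference is at least $\sigma[0.99q-q^*(1+\log(q/q^*))]$. Now use $1+\log z\le z/10+\log10$ and $\log10<0.89e$.

(b) The difference is at most $\beta\,\mathbb E[1-e^{-sh/r};\Psi^*<h<\Psi]$. Apply Lemma 1. ∎

*Proof of the proposition:* Put $H=U-eL-2M_0-1$. We assume $H>0$ and show that $H=O(\log\log S)$.

*Step 1: few users join far below $t$.* A user with $\mu_j>S$ has $q_j\le e^{1-\mu_j/m_j}\le1/n$. Since $U>1$, we have $\min_j\mu_j\le S$.

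The users with $\mu_j<0.99t$ have load less than $M_0$. Otherwise Lemma 2, with $x=\min_j\mu_j=\mu_i$ and $y=t$, would give $c_i(\mu_i)\le0.991v$, contrary to (6). It follows that $t\le2S$, since $t>2S$ would give $U\le M_0+1$.

*Step 2: a dichotomy.* We claim that for one of the pairs $(K,D)=(10,e)$ and $(K,D)=(0.99,1.2)$, both of the following hold:

- the users with $\mu_j<Kt$ have load at most $2M_0$;
- $\nu_j\le Dt$ whenever $\Psi_j>0$.

If the users with $0.99t\le\mu_j\le10t$ have load less than $M_0$, the first pair works by Step 1 and Lemma 1.

Otherwise, concavity and Lemma 2 give $0.99v\le c(0.99t)\le0.1\,c(10t)$. By concavity again, $c(h)\ge0.99v\min(h,10t)/t$ for all $h$. Condition (W) then gives
$$\mathbb E[\min(h_j,10t)\mid h_j<\Psi_j]\le t/0.99 .$$
In particular $\Pr(h_j>10t\mid h_j<\Psi_j)\le1/9.9$. The last part of Lemma 1 yields $\nu_j\le t/0.99+\nu_j/9.9$, so $\nu_j\le1.2t$ and the second pair works.

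In both cases $1+D\le2.3K$.

*Step 3: comparison of the transforms.* Put
$$r=\max(1,t^*/t),\qquad s_0=10^{-3}/t,\qquad\Delta_j(s)=\log\frac{\varphi_j^*(s/r)}{\varphi_j(s)}.$$
Let $\hat q_j=q_j$ if $\mu_j\ge Kt$, and $\hat q_j=0$ otherwise. We claim that
$$\Delta_j(s)\ge0.89Kst\,(\hat q_j-eq_j^*)\qquad\text{for }s\le s_0.\tag{9}$$

If $\Psi_j<\Psi_j^*$, this follows from Lemma 3(a), because $Kst\le0.01$ and $\log(x/y)\ge x-y$ for $0<y\le x\le1$.

If $\Psi_j\ge\Psi_j^*$, we use $\varphi_j^*(s/r)\ge1/(1+sm_j)$ and $\Psi_j^*\le rt$. We also use $m_j(q_j^*-q_j)\le w_jq_j^*\le etq_j^*$. Lemma 3(b) then gives
$$-\Delta_j(s)\le(1+D)st\,(1+sm_j)(q_j^*-q_j)\le2.3Kst\,(1.003q_j^*-q_j).$$
This implies (9), since $2.3\times1.003<0.89e$.

Summing (9) over $j\ne i$, we obtain
$$P_i^*(s/r)\ge e^{0.88Hst}P_i(s)\qquad\text{for }s\le s_0.\tag{10}$$
The same holds with the index $i$ omitted.

*Step 4: comparison of the throughputs.* A change of variable in (8) gives $c_i^*(rh)\ge\int_0^\infty P_i^*(s/r)k_h(s)\,ds$. For $h\ge0.99t$,
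$$\int_{s_0/2}^{s_0}k_h\ge10^{-4}e^{-s_0},\qquad\int_{s_0}^\infty k_h\le\int_{s_0}^\infty\frac{e^{-s}}s\,ds\le e^{-s_0}\log\Big(1+\frac1{s_0}\Big).$$
Since $P_i$ is nonincreasing and $t\le2S$, inequality (10) yields
$$c_i^*(rh)-c_i(h)\ge e^{-s_0}P_i(s_0)\Big[10^{-4}\big(e^{0.0004H}-1\big)-\log(1+2000S)\Big].$$
Again the same holds with $i$ omitted. Suppose that the bracket is positive.

- If $r>1$, take $h=t$. Then $v=c^*(t^*)>c(t)=v$, a contradiction.
- If $r=1$, choose $i$ with $\hat q_i>eq_i^*$, which exists because $H>0$. Taking $h=\mu_i\ge0.99t$ gives $c_i^*(\mu_i)>c_i(\mu_i)\ge v$. So $\Psi_i^*<\mu_i$, contrary to (6).

The bracket is therefore not positive, and $H=O(\log\log S)$. ∎

### B. Proof of Proposition 3

The lower bound follows from (4) by letting $a$ decrease to 1. For the upper bound we keep the notation of Appendix A and examine small values of $L$.

Let $L<1$. At the honest equilibrium, a user meets no interference with probability at least $1-L$. Hence $\Psi_j^*\le\bar t:=e^{v/(1-L)}-1$. Put $\rho=\bar t/\theta\ge1$. The inequality $e^{av}-1\le ae^{(a-1)v}(e^v-1)$, valid for $a\ge1$, gives
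$$\log\rho\le\frac{(v+1)L}{1-L}.\tag{11}$$
By (6), $\mu_j\ge\theta$, so $q_j\le\beta_je^{1-\theta/m_j}$. Therefore $q_j^*\ge\beta_je^{-\rho\theta/m_j}\ge(q_j/e)^\rho$, and
$$\max_jq_j\le\min\{1,\ eL^{1/\rho}\}.\tag{12}$$

**Lemma 4.** *If $L$ is below a small absolute constant, then $U\le\max_jq_j+O(L)$, with an absolute implied constant.*

*Proof:* We may assume $U>eL$. By (6), some user $i$ has $\mu_i<\Psi_i^*\le\bar t$, and hence $c_i(\bar t)\ge v$. Put $M=U-q_i$. We show that $M=O(L)$.

Suppose first that $v\ge1$. Each user has $X_j\ge\theta$ with probability at least $q_j/e$. So $\pi:=\Pr(I_i\ge\theta)\ge1-e^{-M/e}$. On this event, the throughput at $\bar t$ is at most $\log2+vL/(1-L)$. Thus
$$v\le c_i(\bar t)\le\frac v{1-L}-\pi(v-\log2).$$
This gives $\pi=O(L)$, and so $M=O(L)$.

Suppose now that $v<1$. By (11) and (12), $\bar t\le2\theta\le4$ and $q_i\le1/2$. The ratio $\log(1+h/2)/\log(1+h)$ is bounded away from 1 on $(0,4]$. Hence $c_i(\bar t)\ge(1-L)\log(1+\bar t)$ forces $\Pr(I_i>1)=O(L)\le1/2$. The total interference is then at most 1 with probability at least $1/4$. So $c(h)\ge\frac14\log(1+h/2)$ and $t=O(\theta)$. By Lemma 1, $\nu_j=O(\theta)$.

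Apply Lemma 3 with $r=1$ and $a=\theta$, using $\varphi_j^*\ge1-L\ge1/2$. For all $s>0$,
$$\log\frac{P_i^*(s)}{P_i(s)}\ge\min(s\theta,1)\,\big[0.0089(M-eL)-O(L)\big].$$
If $M/L$ exceeded a large absolute constant, (8) would give $c_i\le c_i^*$. Then $v\le c_i^*(\mu_i)<c_i^*(\Psi_i^*)=v$, which is impossible. ∎

*Proof of the upper bound:* Put $g=\log S$ and fix $\delta\in(0,1)$. If $L\ge g^{-1/2}$, Proposition 2 gives $U/L=O(\sqrt g\log g)$. So let $L<g^{-1/2}$. By Lemma 4 and (12), it suffices to bound
$$R=\min\{1,eL^{1/\rho}\}/L .$$

If $\theta\ge S$, then $L\le ne^{-\theta(1+\log n)/S}\le e^{-\theta/S}$. So in every case $\theta\le S\log(1/L)$, and (11) becomes
$$\log\rho\le\big(g+\log\log(1/L)+2\big)\frac L{1-L}.$$
Note also that $R\le e\exp(\log\rho\cdot\log(1/L))$. For large $g$ there are four ranges.

1. If $L<g^{-2}$, then $\log\rho=O(\sqrt L)$ and $R=O(1)$.
2. If $g^{-2}\le L<1/(10g)$, then $\log\rho\le1/8$ and $R\le eg^{1/4}$.
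3. If $1/(10g)\le L<(1-\delta)(\log\log g)/g$, then $\rho\le(\log g)^{1-\delta/2}$. Hence $R\le10eg\exp\big(-\tfrac12(\log g)^{\delta/2}\big)=o(g/\log\log g)$.
4. Otherwise, $R\le1/L\le g/((1-\delta)\log\log g)$.

Since $\delta$ is arbitrary, the proposition follows. ∎

### C. Proof of Proposition 4

We reduce from the following problem. Given integers $d_1,\dots,d_N$ with sum zero, where $N=2k$, decide whether some set $T$ of $k$ indices has $d(T):=\sum_{i\in T}d_i=0$. The NP-complete problem PARTITION [8] asks whether a list of positive integers splits into two parts of equal sum. It reduces to our problem: double the length of the list by appending zeros, then replace each entry $a_i$ by $Na_i-\sum_ja_j$.

*Construction.* Fix an integer $A\ge6$ with $A\varepsilon>4$. Take a sufficiently large integer $Q\ge N$, polynomial in the input length, with $\sum_i|d_i|\le2^Q$. Asymptotic notation refers to $Q\to\infty$. Put
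$$v=Q^A,\quad b=Q^{3-A},\quad K=bv=Q^3,\quad\Lambda=Q^2,\quad\eta=2^{-3Q},\quad p=(1-b)^k .$$
User 0 has demand 1 and mean $m_0$. Each user $i=1,\dots,N$ has demand $\beta_i=b+\eta d_i\in[b/2,2b]$ and mean $m$.

For $k$ independent Bernoulli variables with sum $J$, consider $\mathbb E[1/J;J\ge1]$ as a function of their parameters. Let $\bar R$ be its value at $(b,\dots,b)$, and let $R(T)$ be its value at $(\beta_j)_{j\in T}$. The function is symmetric and multi-affine with values in $[0,1]$, so its first and second derivatives are bounded. Taylor's formula gives
$$R(T)=\bar R+O(\eta|d(T)|)+o(\eta)\qquad\text{for }|T|=k.\tag{13}$$

Write $\ell_0=\log m_0-\gamma$ and $\ell=\log m-\gamma$. Choose integers $m_0$ and $m$ such that
$$v+\eta\le p\ell_0\le v+2\eta,\qquad v-2\eta\le p(\ell-\ell_0)+\bar R\le v-\eta .\tag{14}$$
They have $O(v)$ bits. They can be found in polynomial time by evaluating $\gamma$ and the exponential function to polynomially many digits. We have $m_0\ge e^v$, $m/m_0\ge e^{v-2}$ and $\log S\le3v$.

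*Throughput estimates.* Take any cutoff vector and put $f_i=e^{-\Psi_i/m_i}$. Suppose that $f_0\ge b$, and put $\delta=1-f_0$. Let $x_i=h_i/m_i$ and $G_i=\log x_i+\gamma$. For $i\ge1$, let
$$z_i=-\log(1-q_i),\qquad\xi_i=\sum_{j\ge1,\,j\ne i}X_j/m,\qquad V_i=\mathbf 1_{\{\xi_i>0\}}\log(1+x_i/\xi_i).$$
Finally, put $Z=\sum_{i\ge1}z_i$ and $R_i=\mathbb EV_i$.

The realized 3G throughputs of user 0 and of user $i\ge1$ are, respectively,
$$\mathbf 1_{\{X_1=\dots=X_N=0\}}(\ell_0+G_0)\qquad\text{and}\qquad\mathbf 1_{\{\xi_i=0\}}\big(\ell+G_i-\mathbf 1_{\{X_0>0\}}(\ell_0+G_0)\big)+V_i,$$
up to an error of at most $\Xi=h_0^{-1/2}+((1+h_0)/\min_{j\ge1}h_j)^{1/2}$. This follows from $\log(1+y)\le\sqrt y$. Since $\mathbb E\Xi=O(e^{-v/3})$, the error has conditional mean $o(\eta)$ on any event of probability at least $e^{-\Lambda}$.

The variables $|G_i|$ and $\bar V=\log(1+\max_{j\ge1}x_j/\min_{j\ge1}x_j)$ exceed $u$ with probability $O(N^2e^{-u})$, and $V_i\le\bar V$. If $Y$ is $G_i$, $V_i$ or $\bar V$, then for every event $B$,
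$$\mathbb E[|Y|;B]\le3\Lambda\Pr(B)+O(N^2e^{-3\Lambda}).\tag{15}$$
When $\Pr(B)\ge e^{-\Lambda}$, it follows that
$$\mathbb E[Y\mid B]-\mathbb EY=\Pr(B^c)\,\mathbb E[Y\mid B]-\mathbb E[Y;B^c]=O(\Lambda\Pr(B^c))+o(\eta).$$
By independence, and since $\mathbb EG_i=0$, we obtain
$$\mathbb E[c_0(h_0)\mid h_0>\Psi_0]=e^{-Z}\ell_0+O(\Lambda\delta)+o(\eta).\tag{16}$$
Likewise, for $i\ge1$ and any event $B$ determined by $h_i$ with $\Pr(B)\ge e^{-\Lambda}$,
$$\mathbb E[c_i(h_i)\mid B]=e^{z_i-Z}(\ell-\ell_0+\delta\ell_0)+R_i+O(\Lambda\delta+\Lambda\Pr(B^c))+o(\eta).\tag{17}$$

Let $T=\{i\ge1:1-f_i<e^{-\Lambda}\}$. Below, $i\notin T$ means $i\in\{1,\dots,N\}\setminus T$. Put $F=\max_{i\notin T}f_i$, with $F=0$ if there is no such $i$. Define $y$ by $e^{-Z}=pe^{-y/v}$. Expanding each $z_i$ gives
$$y=(|T|-k)\,v\log\frac1{1-b}+\frac{v\eta\,d(T)}{1-b}+O(NKF)+o(\eta).\tag{18}$$

*A solution gives load at least 1.* Let $|T|=k$ and $d(T)=0$. Give cutoff 0 to the users in $T\cup\{0\}$ and cutoff $\infty$ to the rest. Then $\delta=F=0$ and $y=o(\eta)$. Apply (13), (14), (16) and (17), with $B$ the whole space.

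- User 0 expects at least $v+\eta-o(\eta)$.
- A user outside $T$ expects at most $v-\eta+o(\eta)$.
- A user in $T$ expects at least $(1+b/2)(v-2)-o(1)>v$.

The vector is sustainable, so $U^{BSE}\ge1$.

*A sustainable vector with $f_0\ge b$ gives a solution.* We have $|y|/v=O(Nb)=o(1)$. Condition (C) for user 0, with (14) and (16), therefore gives
$$y\le O(\Lambda\delta+\eta).\tag{19}$$
Since $K/\Lambda\to\infty$, equations (18) and (19) exclude $|T|=N$.

For $i\notin T$, apply (W) and (17) with $B=\{h_i<\Psi_i\}$. Put $\kappa=p(\ell-\ell_0)/v\in[1/2,1]$. Using $e^{z_i-y/v}\ge1+z_i-y/v$ and (14), we find
$$\kappa(vz_i-y)+\delta v/2\le\bar R-R_i+O(\Lambda\delta+\Lambda f_i+\eta).$$
Since $vz_i\ge Kf_i/2$ and $\Lambda=o(K)$, this implies
$$Kf_i/8+\delta v/4\le\kappa y+\bar R-R_i+O(\eta).\tag{20}$$

Put $\omega=\eta+\max_{i\notin T}|\bar R-R_i|$. Substituting (19) into (20) gives $KF+\delta v=O(\omega)$. Then (19) bounds $y$ from above and (20) bounds it from below, so
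$$KF+|y|=O(\omega).\tag{21}$$

We use (21) twice. First, (15) gives $R_i=O(\Lambda Nb)+o(1)=O(1)$, so $\omega=O(1)$. By (18) and (21), $K\big||T|-k\big|=O(N)$. Hence $|T|=k$.

Second, let $i\notin T$. Outside an event of probability at most $Ne^{-\Lambda}+2NbF$, the users contributing to $\xi_i$ are exactly the active members of $T$. By (2) and (15), $R_i=R(T)+O(F)+o(\eta)$. With (13), this gives $\omega=O(\eta(1+|d(T)|)+F)$. Since $F=O(\omega/K)$ by (21), we conclude that
$$\omega=O\big(\eta(1+|d(T)|)\big).$$
Now (18) and (21) yield $v|d(T)|=O(N(1+|d(T)|))$. As $N=o(v)$ and $d(T)$ is an integer, $d(T)=0$.

*The gap.* If the instance has no solution, every sustainable vector has $f_0<b$. Hence $U^{BSE}\le(N+1)b\le2Q^{4-A}$. If it has a solution, $U^{BSE}\ge1$. For large $Q$, the ratio between the two cases is at least
$$Q^{A-4}/2>(3Q^A)^{1-\varepsilon}\ge(\log S)^{1-\varepsilon}.$$
An approximation within $(\log S)^{1-\varepsilon}$ would therefore decide PARTITION. ∎
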